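# Learning Regression Trees at the Minimax Exponent without Balancing Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

CART grows a regression tree by greedy splitting and then prunes it. Minimax guarantees for trees are known when the greedy search is replaced by global optimization, when splits are forced to be balanced, or when the signal is assumed to reward greedy splitting. Whether unmodified CART attains the minimax exponent has remained open even for a single feature.

We settle this question for one feature and Gaussian noise. For every signal, CART with cost-complexity pruning matches the best trade-off between approximation error and number of pieces, up to a factor $n^{o(1)}$. It therefore attains the minimax exponent simultaneously for piecewise constant, Hölder and bounded-variation functions. The proof starts from an averaging principle: flattening the data inside a node cannot overturn an earlier split. We use it to show that noise causes only $n^{o(1)}$ consecutive end cuts.

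## Introduction

A regression tree estimates a function by partitioning the feature space and averaging the responses in each part. The standard way to learn one is CART (Breiman et al. 1984), which repeatedly takes the split that most reduces the squared error and then prunes the result.

In this paper we ask whether greedy splitting costs anything in the exponent of the convergence rate. The rate of CART is a long-standing problem, raised explicitly by Mazumder and Wang (2023). The obstacle is *end-cut preference*. Where the signal offers no good split, CART follows the noise and tends to remove a few points from one end of the node. A pruned tree must keep all of these splits to reach any structure behind them. The splits are also strongly dependent, because they reuse the same noise.

One motivation comes from Yang, Li, van Leeuwen and Salehkaleybar (2025). They observe that the treatment effect of any subgroup is a convex combination of the effects of homogeneous cells, so that cutting through a cell cannot improve on the best cell. This reduces subgroup discovery to learning a partition, for which they use pruned CART. They do not study how well CART performs that task.

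We apply a similar averaging argument to the split criterion itself. It shows that all earlier splits confine the centred partial sums in a node to a convex corridor containing the zero path. This makes the dependence tractable, and we prove that
$$
\mathbb E\|\hat f-f\|^2\le n^{o(1)}\min_{g\in\mathbb R^n}\big\{\|f-g\|^2+\sigma^2k(g)\big\}
$$
uniformly in the signal $f$, where $k(g)$ is the number of constant pieces of $g$. The estimator is ordinary CART, with no restriction on balance, depth or leaf size.

## Related Work

Existing rate analyses of regression trees follow three approaches.

The first changes the algorithm. Dyadic CART and globally optimal trees satisfy oracle inequalities with logarithmic losses (Donoho 1997; Chatterjee and Goswami 2021). Fryzlewicz (2007) obtains near-optimal rates by thresholding in a greedily chosen Haar-type basis, provided that the splits are not too unbalanced.

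The second keeps the algorithm and restricts the signal. Chi et al. (2022) and Mazumder and Wang (2023) assume that every node has a split removing a fixed fraction of the signal variance. Their exponents depend on that fraction. Vu and Watson (2026) obtain minimax rates under a related assumption on the gain from further splits.

The third keeps both general. Klusowski and Tian (2024) prove a rate of order $1/\log n$ for additive models. Gey and Nédélec (2005) compare the pruned tree with the best subtree of the grown tree, which leaves the quality of that subtree open. Cattaneo, Klusowski and Yu (2025) show that end cuts can prevent polynomial convergence in the uniform norm.

Our proof borrows several further ideas. The convexity of the split criterion between change points goes back to Venkatraman (1992). Resampling a path between walls follows Corwin and Hammond (2014). The decomposition into runs above a level resembles the avalanches of Bak and Sneppen (1993), and our treatment of the critical level follows the pattern of finite-size arguments in percolation.

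## Theory

We first fix the model and derive two consequences of averaging. We then introduce a process that describes CART near one end of a node.

### Preliminaries

**Model.** We observe $y_i=f_i+\sigma\xi_i$ for $i=1,\dots,n$, with independent standard Gaussian $\xi_i$. The observations are ordered by a feature with distinct values. In proofs we take $\sigma=1$ and omit roundings. The positive constants $c,C$ may change from line to line.

**CART.** For a node $I=(a,b]$, let
$$
B_I(t)=\sum_{a<i\le t}(y_i-\bar y_I),\qquad w_I(t)=\sqrt{\frac{(t-a)(b-t)}{b-a}}.
$$
Splitting at $t$ reduces the residual sum of squares by $B_I(t)^2/w_I(t)^2$. CART splits at the maximizer of $|B_I|/w_I$, and we call the maximum the *level* of $I$. The tree is grown until all leaves are singletons.

Pruning selects the rooted subtree that minimizes the residual sum of squares plus $\lambda$ times the number of leaves. Its leaf averages form $\hat f$.

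### Averaging over a node

**Proposition 1.**

(a) Condition on $I=(a,b]$ being a node with given ancestors, on the data outside $I$, and on $\bar y_I$. Then $B_I$ has its original law conditioned on $L\le B_I\le U$, where $U\ge0$ is concave and $L\le0$ is convex.

(b) Let $a<e<b$, and suppose that $|B_{(a,e]}(t)|\le\tau\sqrt{t-a}$ for all $t$. If $I$ is split within $(e-a)/8$ of $a$, its level is at most $2\tau$.

*Proof.* (a) Let $J$ be an ancestor, with level $z_J$. On $I$ we have $B_J=B_I+\Lambda_J$, where $\Lambda_J$ interpolates linearly between $B_J(a)$ and $B_J(b)$. The conditioned data determine $z_J$ and $\Lambda_J$, and are independent of $B_I$. The only constraint that $J$ places on $B_I$ is
$$
|B_I+\Lambda_J|\le z_Jw_J.
$$
Now $\Lambda_J(t)$ is a convex combination of $B_J(a)$ and $B_J(b)$, and $w_J$ is concave. Hence $|\Lambda_J|\le z_Jw_J$, so the zero path satisfies the constraint. Intersect the constraints over all $J$.

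(b) We have $B_I(t)=\frac{t-a}{e-a}B_I(e)+B_{(a,e]}(t)$. At the split point, this shows that the level $z$ satisfies $z\sqrt{7/8}\le z/\sqrt8+\tau$. ∎

### The one-sided model

A *free walk* $S$ has independent standard Gaussian increments. The *value* of a pair $a<t$ is
$$
V(a,t)=|S_t-S_a|/\sqrt{t-a}.
$$
We take $S_0=0$ and write $Z(t)=V(0,t)$.

**Definition 1 (Orbit).** The orbit with horizon $N$ steps from $a$ to the maximizer of $V(a,t)$ over $a<t\le N$. The maximum is the *level* of the step. A *$v$-run* is a sequence of consecutive steps of level at least $v$. A step is *inner* if it lands in $[0,N/10^4]$.

**Definition 2 (State).** Fix a small $v_0>0$. A state of radius $r$ and horizon $N$ is a law for $S$ of the following form.

The path is known on an interval that contains $0$ and ends at the current time $s$. The known graph lies in $[-r,r]\times[-\sqrt r,\sqrt r]$. After $s$, the path is a free walk conditioned on $L\le S\le U$ up to a time $T\ge N$. It may be pinned at $T$ if $T>N$. The walls satisfy:

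1. On $[s,N]$, $U$ is concave and $L$ is convex, and $L(s)\le S_s\le U(s)$.
2. For some *slack* $\beta\le v_0/(2\sqrt N)$, whenever $s\le t\le N$, $t<t'\le T$ and $L(t)\le x\le U(t)$,
$$
U(t')\ge x-\beta(t'-t),\qquad L(t')\le x+\beta(t'-t).
$$

We obtain another state by revealing more of the path, moving the origin to a known point, or lowering the horizon. We may also impose $|S_t-x_0|\le\Gamma(t)$ on $[s,N]$, with $\Gamma$ concave and nondecreasing. In particular, the law after any number of orbit steps is a state.

**Definition 3 (Sharpness).** Let $t^*$ maximize $Z$ over a range $[r',N]$. Put $\Delta(t)=\min\{1,|t-t^*|/t^*\}$ if $S_tS_{t^*}>0$, and $\Delta(t)=1$ otherwise. The maximizer is *$\varepsilon$-sharp* if
$$
Z(t)\le Z(t^*)-\varepsilon\Delta(t)
$$
throughout the range. If $t^*>N/100$, we require this only for $t\le N/800$.

**Proposition 2.** Let $t^*$ be $\varepsilon$-sharp, with $\varepsilon\le v_0\le Z(t^*)\le H$ and $H\ge1$. On a subrange containing $t^*$, replace $Z$ by $|S_t-\phi(t)|/(\sqrt t\,\chi(t))$. Suppose that
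$$
|\phi|/\sqrt t,\quad \sqrt t\,|\phi'|,\quad H|\chi-1|,\quad Ht|\chi'|
$$
are all at most $c\varepsilon$, for a small absolute $c$. Then the sharpness inequalities hold for the new criterion with $\varepsilon/2$.

*Proof.* The criterion changes uniformly by $O(c\varepsilon)$, which handles $\Delta(t)\ge1/2$. For $\Delta(t)<1/2$, note that $(Z(t^*)\pm\phi(t)/\sqrt t)/\chi(t)$ changes by $O(c\varepsilon\Delta(t))$ between $t^*$ and $t$. ∎

**Theorem 1.** For all $\gamma,A>0$ there is $v>0$ such that, for all sufficiently small $v_0$ and large $N$:

(a) For a free walk, with probability at least $1-N^{-A}$, the orbit from $0$ has at most $N^\gamma$ inner steps of level below $v$.

(b) In any state of radius $0$, the initial $v$-run has at most $CN^\gamma$ inner steps in expectation.

(c) In any state of radius $0$, the probability that the first step has level at least $2v_0$ and is not $\varepsilon$-sharp is at most $C\varepsilon^{1/6}\log^2N$.

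Appendix I contains the proof.

## Learning the Partition from Data

We first bound the number of splits that CART needs to separate nearly homogeneous cells.

**Theorem 2.** Partition $\{1,\dots,n\}$ into $k$ intervals, called cells, on each of which $\sum_i(f_i-\bar f)^2\le\sigma^2$. Call a node *mixed* if it has a cell boundary in its interior. For every $\alpha>0$, the expected number of mixed nodes is at most $C_\alpha kn^{3\alpha}$.

*Proof.* We may assume that $\alpha$ is small and $n$ is large. Put $\gamma=\alpha/100$, and take $v$ from Theorem 1 with $A$ large in terms of $\alpha$.

*A good event.* Within each cell, subtract the cell mean of $f$ from $y$, and let $S$ denote the partial sums, read in either direction. Let $E$ be the following event.

- All values within a cell are at most $C\sqrt{\log n}$.
- On every stretch of $N\ge n^\alpha$ points within a cell, the conclusion of Theorem 1(a) holds.
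- On every such stretch, each point in the first half has level at least $4v_0$.

For a free walk, revealing $S$ at dyadic distances shows that a given point violates the last condition with probability at most $(Cv_0)^{\log_2N-2}$. On a cell, the likelihood ratio with respect to a free walk has second moment at most $\exp(1)$. For small $v_0$, Cauchy–Schwarz and a union bound therefore give $\mathbb P(E^c)\le1/n$.

*Attempts.* We divide the mixed nodes into chains called attempts. Suppose that an attempt starts at $I=(a,b]$, whose first interior cell boundary is $a+M$. Put $N=Mn^{-\alpha}$. If $M\ge n^{2\alpha}$, call the splits in $(a,a+N/10^4]$ *short*. Define short splits at the right end symmetrically.

After a short split, the attempt continues at the mixed child. It *finishes* at the first split that is not short, or *times out* after $2n^{3\gamma}$ short splits. New attempts then start at the mixed children.

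At most $2k$ splits hit a cell boundary or separate two boundaries. Every other finished attempt multiplies the distance from some boundary to an end of its node by at most $1-n^{-2\alpha}$. Hence at most $Ckn^{2\alpha}\log n$ attempts finish.

We show next that, given the ancestors of $I$, the probability of both $E$ and a timeout is at most $1/2$. The expected number $X$ of attempts then satisfies
$$
X\le Ckn^{2\alpha}\log n+X/2+n\mathbb P(E^c),
$$
which proves the theorem.

*Timeouts.* On $E$, a short first split has level at most $H=C\sqrt{\log n}$, by Proposition 1(b). We may therefore condition on $|B_I|\le Hw_I$.

Consider the left end, move $a$ to $0$, and condition also on $B_I$ from $M$ onward. Suppose first that $f$ is constant on $(0,M]$. By Proposition 1(a), the law of $B_I$ on $[0,M]$ is a state of radius $0$ and horizon $N$, pinned at $M$. Its slack is at most $CH/\sqrt M=o(N^{-1/2})$, because $U$ and $-L$ are concave, nonnegative and at most $H\sqrt t$.

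Put $\varepsilon=n^{-\alpha/3}$, and follow the orbit of $B_I$ until it leaves $[0,N/10^4]$. By Theorem 1(b) and (c), with probability $1-o(1)$:

- each of its first $n^{3\gamma}$ steps is $\varepsilon$-sharp or has level below $2v_0$;
- its first $n^\gamma+1$ maximal $v$-runs contain at most $n^{3\gamma}/2$ inner steps in total.

For general $f$, the conditional law is an exponential tilt of this one, by a vector of norm at most $1$. A standard Gaussian restricted to a convex set has covariance at most the identity, whatever its mean (Brascamp and Lieb 1976). The relative entropy is thus at most $1/2$, and the failure probability remains $o(1)$.

On $E$, the walks $B_I$ and $S$ differ by a linear function of slope $O(H/\sqrt M)$. Each later CART criterion in the attempt differs from the one-sided criterion of $B_I$ by such a slope and by a factor $\chi=1+O(N/M)$. These perturbations have size $O(Hn^{-\alpha/2})=o(\varepsilon)$ in Proposition 2.

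Consequently, for the first $n^{3\gamma}$ steps, both the inner steps of $S$ and the short left splits of CART follow the orbit of $B_I$. At most $n^\gamma$ of these steps have level below $v$, so there are fewer than $n^{3\gamma}$ in total. The same holds at the right end, and the attempt does not time out. ∎

We can now prove the main result.

**Theorem 3.** Fix $K\ge40$ and $\alpha>0$, and let $\lambda=K\sigma^2\log n$. For all $n\ge2$ and $f\in\mathbb R^n$,
$$
\mathbb E\|\hat f-f\|^2\le C_{K,\alpha}\,n^\alpha\min_g\big\{\|f-g\|^2+\sigma^2k(g)\big\}.
$$

*Proof.* From left to right, form maximal cells with $\sum_i(f_i-\bar f)^2\le1$, and group them into consecutive pairs. Each pair either contains a jump of $g$ or contributes more than $1$ to $\|f-g\|^2$. There are therefore
$$
k\le2\big(k(g)+\|f-g\|^2\big)
$$
cells.

For a partition $P$, let $\Pi_P$ average within its parts, and put $b(P)=\|f-\Pi_Pf\|^2$. Splitting exactly the mixed nodes gives a subtree whose partition $P_0$ refines the cells. Thus $b(P_0)\le k$, and Theorem 2 gives $\mathbb E|P_0|\le Ckn^{\alpha/2}$.

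Let $\tau$ be the maximum of $|\langle\xi,u\rangle|$ over the unit vectors proportional to $\mathbf 1_I$ or $(f-\bar f_I)\mathbf 1_I$, for intervals $I$. There are at most $2n^2$ such vectors. For every partition into intervals,
$$
\|y-\Pi_Py\|^2-\|\xi\|^2=b(P)+2\langle\xi,f-\Pi_Pf\rangle-\|\Pi_P\xi\|^2.
$$
This lies between $\frac12b(P)-3\tau^2|P|$ and $\frac32b(P)+2\tau^2|P|$. The loss of $P$ is at most $b(P)+\tau^2|P|$. Comparing the selected subtree with $P_0$ gives
$$
\|\hat f-f\|^2\le3b(P_0)+3\lambda|P_0|+Cn\tau^2\mathbf 1\{4\tau^2>\lambda\}.
$$
The last term has bounded expectation. ∎

### The advantage over balancing heuristics

Theorem 3 requires no balance parameter and no knowledge of the smoothness. With the same penalty, and for any distinct design points in $[0,1]$, it gives the following rates.

| Signal class | Error $\lVert f-g\rVert^2$ with $k$ pieces | Mean squared error of CART |
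|---|---|---|
| $k$ constant pieces | $0$ | $k\,n^{-1+o(1)}$ |
| Hölder ball, exponent $s\le1$ | $O(nk^{-2s})$ | $n^{-2s/(2s+1)+o(1)}$ |
| Bounded-variation ball | $O(nk^{-2})$ | $n^{-2/3+o(1)}$ |

These are the classical minimax exponents for equispaced designs. Taking $f=0$ and two cells in Theorem 2 also shows that, on pure noise, every observation has expected depth $n^{o(1)}$ in the fully grown tree.

## Conclusion and Discussion

We showed that unmodified CART, with ordinary pruning, loses no polynomial factor against the best partition of a single feature. Averaging turns the history of the tree into a convex constraint, and this allows end cuts to be counted.

The result is limited to one feature, homoscedastic Gaussian noise and error at the design points. The proof gives no explicit rate for the $o(1)$, and we do not claim that the factor is polylogarithmic.

## Supplementary Materials

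To prove Theorem 1, we define a critical level $v^*$ and show that runs above it are short. We then show that orbits rarely fall below levels close to $v^*$. If they did, scale invariance would make some level below $v^*$ subcritical too.

## Appendix I: Additional Proofs

We use four known facts.

**(F1) Monotonicity.** A Gaussian walk conditioned between walls increases stochastically when its walls or boundary values are raised. This follows by coupling single-site resampling chains.

**(F2) Strips.** Consider a unit-time Brownian bridge whose endpoints lie in a strip of width $b$, at distance at least $\delta$ from its sides. It stays in the strip with probability at least $c_b\delta^2$.

**(F3) Slow points** (Kahane 1985). Almost surely, every open interval contains a time $y$ at which Brownian motion satisfies $|W_t-W_y|=O(\sqrt{|t-y|})$ from both sides.

Embedding the walk gives a constant $H_0$ with the following property. With probability at least $1/2$, the middle third of a given segment contains a real $y$ such that every pair $a\le y<t$ in the segment has value at most $H_0$.

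**(F4) Faces** (Abramson and Pitman 2011). Suppose that the increments are exchangeable and that no two subsets of them have the same mean. The lengths and increments of the faces of the concave majorant are then distributed as those of the pieces obtained by cutting the walk according to the cycle lengths of an independent uniform permutation.

The expected number of cycles of length $j$ is $1/j$. Hence, for $m$ steps of a free walk, or of a bridge of length at least $3m/2$, the expected number of faces with slope in a given interval of length $h/\sqrt m$ is $O(h)$. For a free walk, the expected number of pairs of slopes in $[0,h/\sqrt m]$ within $\zeta/\sqrt m$ of each other is $O(h\zeta)$.

Constants may depend on $v_0$, but never on the state.

### Estimates inside a corridor

**Lemma 1.** Let $1\le\ell\le N-s$ and $D=\max_{s\le t\le s+\ell}|S_t-S_s|$. Then $\mathbb P(D>H\sqrt\ell)\le C/H$. If $\beta\sqrt\ell\le\varepsilon/4$, then $\mathbb P(D\le\varepsilon\sqrt\ell)\ge c_\varepsilon$. Only condition 2 at the current point is needed.

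*Proof.* Put $h=\varepsilon\sqrt\ell/4$, with $\varepsilon=2$ for the first claim. By (F1), we may remove $U$, raise $L$ to the line $S_s+\beta(t-s)$, and raise the starting point by $h$. The height $X$ above this line has drift $-\beta$ and is conditioned to stay nonnegative.

Let $G(x)$ be the probability of surviving the last $T-s-\ell$ steps from height $x$. It is increasing, and it is log-concave by Prékopa's theorem. Also $G(h)\ge c_\varepsilon G(2h)$, since a walk from $h$ survives $\ell$ steps and ends above $2h$ with probability at least $c_\varepsilon$. Therefore
$$
G(x)\le CG(h)\exp(Cx/\sqrt\ell).
$$

The first $\ell$ steps thus have density at most $C\exp(CX_\ell/\sqrt\ell)$ with respect to the unconditioned walk. The density is at least $c_\varepsilon$ on paths that stay in $[0,3h]$ and end above $h$. This proves the upper-side version of both claims.

The lower side is symmetric. For the second claim, treat it after conditioning on the upper-side event. ∎

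**Lemma 2.** Let $m=t_2-t_1$. Suppose that $U$ is concave, $L$ is convex and $U-L\ge b\sqrt m$ on an unrevealed interval $[t_1-bm,t_2+bm]$, where $bm\ge1$. With probability at least $1-C_b\delta$, both $S_{t_1}$ and $S_{t_2}$ are at distance at least $\delta\sqrt m$ from the walls. In that case, a free bridge between them obeys the walls with probability at least $c_b\delta^2$.

*Proof.* Let $t\in\{t_1,t_2\}$, and let $\Lambda$ be a supporting line of $U$ at $t$. Condition on the values at $t\pm bm$ and raise them to $\Lambda$. Raise $L$ to $\Lambda-b\sqrt m$, and remove $U$ except at $t$.

The remaining conditioning has probability at least $c_b$, and the unconditioned midpoint has density at most $C_b/\sqrt m$. By (F1),
$$
\mathbb P\big(S_t>U(t)-\delta\sqrt m\big)\le C_b\delta.
$$
The lower wall is symmetric.

By convexity, the corridor contains a parallelogram of height $b\sqrt m$ in which both endpoints are at distance at least $\delta\sqrt m$ from the upper and lower sides. Subtract a linear function and apply (F2). ∎

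For bounded $m$, the bridge obeys the walls with probability at least $c$ for all feasible endpoints. Indeed, the chord is feasible and each interior constraint has width at least $b$.

**Lemma 3.** There is $C_*$ such that the following hold whenever $\max\{1,C_*r\}\le r'\le\ell$.

(a) Let $\ell\le N/100$, and let $z\ge v_0$ depend only on the path outside $(\ell/2,4\ell)$. Then
$$
\mathbb P\Big(\max_{[\ell,2\ell)}Z\in[z,z+\varepsilon]\Big)\le C\varepsilon^{1/3}.
$$

(b) The probability that the maximizer over $[r',N]$ lies in $[\ell,2\ell)$, has value at least $2v_0$, and is not $\varepsilon$-sharp is at most $C\varepsilon^{1/6}\log(2\ell/r')$.

*Proof.* Let $\ell\le N/100$. The width $U-L$ is concave and nonnegative, so on $[\ell/32,64\ell]$ it is comparable to its value $\omega$ at $\ell$. Condition 2 gives
$$
|S_t|\le\sqrt r+C\omega+\beta t.
$$
If $\omega\le c\sqrt\ell$, then $Z<v_0$ on $[\ell,2\ell)$ and there is nothing to prove.

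Otherwise Lemma 2 applies. An event of probability at most $p$ under every free bridge then has probability at most $C(\delta+p/\delta^2)$, hence at most $Cp^{1/3}$. It remains to bound bridge probabilities.

For a function $\phi$ that vanishes at the ends of the bridge, write $S=\vartheta\phi+S'$, with $\vartheta$ Gaussian and independent of $S'$. If the squared increments of $\phi$ have bounded sum, $\vartheta$ has bounded density.

(a) Use the bridge on $[\ell/2,4\ell]$ and take $\phi(t)=\sqrt t$ on $[\ell,2\ell)$. The maximum has the form $\max\{M_++\vartheta,M_--\vartheta\}$, where $M_\pm$ depend on $S'$. The bridge probability is $O(\varepsilon)$.

(b) Let $J=[\ell/8,16\ell]\cap[r',N]$. Part (a) handles competitors outside $J$.

For competitors inside $J$, use the bridge on $[\ell/16,32\ell]$ and take $\phi=\sqrt\ell$ on $J$. Then $\max_JZ$ is a convex, piecewise linear function of $\vartheta$, with slopes $\pm\sqrt{\ell/t}$. Sharpness on $J$ holds unless $\vartheta$ is within $C\varepsilon$ of a breakpoint.

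Each linear piece that takes a value below $2H$ corresponds to a vertex of the convex hull of the graph on $J$, with a supporting slope of size $O(H/\sqrt\ell)$. By (F4), there are $O(H)$ such pieces in expectation. The bridge probability of a failure with maximum at most $H$ is thus $O(\varepsilon H)$. Take $H=\varepsilon^{-1/2}$, and use Lemma 1 for larger maxima.

Finally, suppose that the maximizer exceeds $N/100$. Apply (a) to each dyadic range of competitors below $N/800$, comparing it with the maximum beyond $N/100$. ∎

**Lemma 4.** Let $r_0\le r_1\le\cdots$ be adapted to $(\mathcal G_i)$, with $r_0$ fixed, and let $F_i\in\mathcal G_{i+1}$. Let $D_i\in\mathcal G_i$ be events of which at most $K$ occur. Suppose that
$$
\mathbb P(F_i\setminus D_i\mid\mathcal G_{i-1})\le1-c,\qquad
\mathbb P(F_i,\ r_i>xr_{i-1}\mid\mathcal G_{i-1})\le Cx^{-c}.
$$
Then the probability that $F_1,\dots,F_i$ all occur and $r_i>\rho$, for some $i$, is at most $C'(r_0/\rho)^\kappa$. Here $C'$ and $\kappa>0$ depend only on $c,C,K$.

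*Proof.* Put
$$
X_i=\mathbf 1_{F_i}(c/4)^{\mathbf 1_{D_i}}(r_i/r_{i-1})^{2\kappa}.
$$
For small $\kappa$, we have $\mathbb E[X_i\mid\mathcal G_{i-1}]\le1-c/2$. Separating even and odd indices and using Cauchy–Schwarz gives
$$
\mathbb E\prod_{j\le i}\sqrt{X_j}\le(1-c/2)^{i/2}.
$$
Apply Markov's inequality and sum over $i$. ∎

### Runs above the critical level

**Definition 4 (Trap).** A segment $S_0,\dots,S_{3m}$ is a *$v$-trap* if:

- its oscillation is at most $v\sqrt m/10$;
- every orbit with horizon $3m$ that starts in $[0,m]$ takes a step of level below $v$ from a point of $[0,2m]$.

Let $\pi_m(v)$ be the probability of a trap for a free walk. Call $v$ *subcritical* if $\liminf_m\pi_m(v)>0$, and let $v^*$ be the infimum of the subcritical levels.

By (F3), $v^*<\infty$. Every $v>v^*$ is subcritical.

A *$q$-orbit* is an orbit restricted to a grid of spacing $q$. Under the free law, it is an exact rescaled copy of an ordinary orbit.

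**Lemma 5 (Confinement).** Let $4v_0\le v\le1/v_0$, and suppose that $\pi_m(v)\ge\pi$ for $m\ge m_0$. There are $C,\kappa>0$ depending only on $\pi,v_0$, and $\bar r$ depending also on $m_0$, with the following property.

Let $z\ge v$, and consider a state of radius $r\ge\bar r$. Outside an event of probability $C(r/\rho)^\kappa$, determined by the path up to $N$:

> If $Z\le z$ on $[r,N]$, then no $z$-run starting in the known part or in $[0,r]$ visits $(\rho,N/100]$.

The run may belong to an orbit with any horizon at least $N$.

The same holds for $q$-orbits, provided that $r\ge q\bar r$ and that the corridor on $[r,N]$ contains a horizontal strip of width $\sqrt{q\bar r}$ with one side at height $0$.

*Proof.* We may assume that $\rho\le cN$. Reveal the path up to $r$ and condition on $Z\le z$. By Lemma 1, the radius grows by a factor with a polynomial tail, which affects only the constants.

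We now make successive trials. At current radius $r$, put $u=16r/\varepsilon^2$, where $\varepsilon$ is a small constant chosen below. A trial succeeds if three events occur.

*First event.* For a large constant $K$, require
$$
|S_t|+\sqrt u<z\sqrt{t-2u}\qquad(Ku\le t\le N/100).\tag{1}
$$
A violation in $[\ell,2\ell)$ puts the maximum of $Z$ there within $(1+2z)\sqrt{u/\ell}$ of $z$. This has probability at most $C(u/\ell)^c$, by Lemma 3(a) if $z\le(\ell/u)^{1/4}$ and by Lemma 1 otherwise. Hence (1) has probability at least $1/2$.

*Second event.* Require that, until time $Ku$, the path stays within $\varepsilon\sqrt u/2$ of its current value. Given (1), this has probability at least $c$, by Lemma 1. It implies $|S|\le\varepsilon\sqrt u$ up to time $Ku$.

*Third event.* Condition on the first two events, and let $\omega\le2\varepsilon\sqrt u$ be the resulting width at $u$. On $[3u/4,3u]$, the width is comparable to $\omega$ and the walls have slopes $O(\varepsilon/\sqrt u)$.

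Choose $C_1$ large and then $\varepsilon$ small. Every pair before $Ku$ whose interval meets $[u,2u]$ and has length at least $C_1\omega^2/3$ now has value below $v/4$.

Take a segment of length $C_1\omega^2$ in $[u,2u]$, and put $m=c_1\omega^2$ with $c_1$ small. Suppose first that $m\ge m_0$. Require that the path on this segment stays within $v\sqrt m/4$ of its chord, and that its middle $3m$ steps form a trap.

By Lemma 2, this tube lies inside the corridor with probability at least $1/2$. A free bridge meets the requirement with probability at least $c\pi$. Indeed, the law of its middle increments has density bounded below on traps, and the two outer parts need only stay in tubes whose widths are comparable to the square roots of their lengths. On this event, every pair before $Ku$ that has length at least $m$ and meets the trap has value below $v$.

If $m<m_0$, use segments of length $C_1m_0/c_1$ instead. Require that on one of them the path stays within $v/4$ of its chord. Given its endpoints, each segment succeeds with probability at least $c(m_0)$, because its law is a Gaussian restricted to a bounded box containing the chord. If $\bar r$ is large, one succeeds with probability at least $1/2$. Every pair before $Ku$ that crosses its midpoint has value below $v$.

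*Conclusion.* A trial succeeds with probability at least $c(\pi,v_0)$. After a success, (1) prevents a $z$-run from stepping from before $2u$ into $[Ku,N/100]$. The run cannot cross a flat segment of the second kind. Nor can it jump over a trap: it must land in the first third, and it then follows the trap's own orbit and stops. Thus it passes $2u$ only by landing beyond $N/100$.

After a failure, reveal the path up to $Ku$, or up to the first violation of (1) if only that event failed. By the bound following (1) and Lemma 1, the ratio of the new radius to the old has a polynomial tail. Lemma 4 completes the proof.

For $q$-orbits, use a trap of $3m/q$ grid steps. The strip assumption ensures that $m/q\ge m_0$. Given the grid values, the intermediate points stay in the tube with probability bounded below. ∎

**Lemma 6.** Under the assumptions of Lemma 5, consider a state of radius $0$.

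(a) For every sufficiently small $p>0$, the lengths $\ell_i$ of the inner steps of the initial $v$-run satisfy $\mathbb E\sum_i\ell_i^p\le CN^p$. Here $C$ may depend on $p$ and $m_0$.

(b) There are $\eta,c>0$, depending only on $\pi,v_0$, such that the following holds for zero slack and large $N$. With probability at least $c$, the orbit takes a step of level below $v-\eta$ from a point of $[0,N/10^4]$.

*Proof.* Fix $p<\min\{\kappa/2,1/12\}$ and $v\le z\le H$. Call an orbit point *low* if its step has level below $z$. Let $D_i$ be the distance covered by the inner steps from the $i$th low point to the next.

If the step at that low point has length $\ell$, Lemma 5, with the origin at that point, gives
$$
\mathbb E[D_i^p\mid\text{history through this step}]\le C_H(\ell^p+\bar r^p).\tag{2}
$$

We next count the steps with level in the band $[z-\eta,z)$. Fix a dyadic $\ell$. Mark the first low point, and then each low point that is at least $\eta^2\ell$ beyond the preceding mark. The number of marks is at most
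$$
1+\sum_i\min\{1,D_i/(\eta^2\ell)\}.
$$

Each mark accounts for at most one band step with length in $[\ell,2\ell)$. Such a step forces a value in $[z-C_H\eta,z]$ from the mark, at a distance in $[\ell,4\ell)$. By Lemma 3(a), this has conditional probability at most $C_H\eta^{1/3}$. Multiplying by $\ell^p$ and summing gives
$$
\mathbb E\sum_{\text{band}}\ell_i^p\le C_{p,H}\,\eta^{1/3-2p}\Big(N^p+\mathbb E\sum_iD_i^p\Big).\tag{3}
$$

(a) Let $W(z)$ be the expected sum of $\ell_i^p$ over the inner steps of the run that have level below $z$. Then $W(v)=0$. For small $\eta$, (2) and (3) give $W(z)\le2W(z-\eta)+N^p$. Hence $W(H)\le CN^p$ for each fixed $H$.

For levels above $H$, place marks among all orbit points, with spacing $\ell$. Such a step, of length in $[\ell,2\ell)$, forces an excursion of size $H\sqrt\ell/2$ within $3\ell$ of its mark. Lemma 1 gives
$$
W(\infty)-W(H)\le(C_p/H)\big(N^p+W(\infty)\big).
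$$
Take $H$ large.

(b) Condition on $|S|\le\varepsilon\sqrt N$, which has probability at least $c_\varepsilon$. Every step of the $(v-\eta)$-run then has length at most $r=4\varepsilon^2N/v_0^2$. We may therefore replace $N$ by $r$ in (3).

Take $z=v$, and let $\nu$ count the band steps. Use (2), (3), and Lemma 5 for the initial $v$-run. For small $\eta$, the total inner displacement $D$ satisfies
$$
\mathbb ED^p\le C\big(r^p+\bar r^p\,\mathbb E\nu\big).
$$

To bound $\nu$, place the origin at a low point. Let $\Gamma_\ell(t)$ equal $(v-\eta)\sqrt t$ up to $\ell$ and continue along its tangent line. Impose $|S|\le\Gamma_\ell$ successively for $\ell=1/2,1,2,\dots$, until $\ell\ge r$.

Each conditioning gives a state. Given $|S|\le\Gamma_\ell$, a violation of $\Gamma_{2\ell}$ requires a value in $(v-\eta,v]$ at a distance in $(\ell,4\ell)$. By Lemma 3(a), this has probability at most $C\eta^{1/3}$.

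The run therefore ends at each low point with probability at least $N^{-C\eta^{1/3}}$. For small $\eta$, independent of $m_0$, this gives $\mathbb E\nu\le N^{p/2}$. Hence
$$
\mathbb E(D/N)^p\le C\varepsilon^{2p}+o(1).
$$
Choose $\varepsilon$ small and apply Markov's inequality. ∎

### Orbits near the critical level

For a free walk and $\mu>0$, let $x$ maximize $S_t-\mu t/\sqrt N$ on $[0,N]$. Let $d_N(v,\mu,\theta)$ be the probability of a *dive*: the orbit from $x$, with horizon $N$, takes a step of level below $v$ from a point of $[0,\theta N]$.

Given $x$ and the path up to $x$, the remaining path is a state with zero slack.

**Lemma 7 (Dives give traps).** Let $v\ge v_0$. If $d_N(v,\mu,1/2)\ge\pi$ for all large $N$, then $\liminf_m\pi_m(v)\ge c(\pi,\mu,v_0)>0$.

*Proof.* Measure time in units of $N$ and height in units of $\sqrt N$. By Donsker's theorem and (F4), there are $H$ and $\zeta<\mu$ such that, with probability at least $\pi/2$, a dive occurs and:

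- $|S|\le H$ on $[0,1]$, and $x\ge\zeta$;
- $x$ maximizes $S_t-\mu't$ for all $|\mu'-\mu|\le\zeta$;
- $S_1$ is at distance at least $\zeta$ from both extremes of $S$ on $(1/2,1]$.

Extend the path to the right, keeping it within $\zeta/2$ of $S_1$. This changes no step from a point at or before $1/2$.

On the left, choose a large $A$, put $h=2\mu A$, and require the following, for an absolute constant $H_1$.

- $|S|\le1$ before $-A-3$, and $S\ge-h-H_1$ everywhere.
- $|S+h|\le H_1$ on $[-A-2,-1]$.
- $S_{-A-2}$ is lower than every value from $-A-1$ onward.
- For some $y\in[-A-1,-A]$, all pairs across $y$ of length at most $1/3$ have value at most $H_1$.
- $S_t<(\mu+\zeta)t+\zeta^2/2$ on $[-1,0]$.

By (F3) and the full support of Brownian motion, these extensions have probability bounded below on any fixed time interval.

We claim that a step $a\le y<t$ of level at least $v$ lands at $x$.

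A downward step cannot start before $-A-2$, because the point $-A-2$ would be closer and lower. If it starts later, its level is at most $4H_1$, whereas $V(a,x)\sim2\mu\sqrt A$. So the step is upward.

An upward step from before $-A-3$ has level $O(A^{-1/2})<v$. Thus $a\ge-A-3$. If $t\le-1$, the level is again at most $4H_1<V(a,x)$. So $t>-1$, and the level is $O(\sqrt A)$.

Comparison with $V(a,-A+1)$ now gives $S_a=-h+O(\sqrt A)$. The curve $S_a+V(a,x)\sqrt{\,\cdot-a}$ therefore has slope $\mu+O(A^{-1/2})$ throughout $[-1,1]$. For large $A$, it lies strictly above the path there, except at $x$. This proves the claim.

Finally, take $m$ to be a large constant multiple of $N$, and place the construction in the middle third of a segment of length $3m$. That segment is a trap. ∎

**Lemma 8 (Change of scale).** If $v^*<v<v'$, then
$$
\liminf_Nd_N(v',\mu,1/2)\ge\limsup_Nd_N(v,\mu,10^{-5}).
$$

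*Proof.* On one free walk of length $N$, compare the orbit from $x$ with the $q$-orbit from the corresponding grid maximizer. Fix $\theta<\theta'\le3\cdot10^{-5}$. We prove the following, as $N/q\to\infty$ and uniformly in $q$.

> With probability tending to one, if either orbit dives with parameters $(v,\theta)$, then both dive with parameters $(v',\theta')$.

Applying this twice, with an intermediate level and through the length $N_1N_2$, compares any two large lengths $N_1,N_2$ and proves the lemma.

Fix a small $\delta$. We let $N/q\to\infty$ first and $\delta\to0$ afterward. At an arbitrarily small cost in probability, we may use the bound
$$
|S_t-S_s|\le H_2\sqrt N\,\big(|t-s|/N\big)^{0.45}\quad\text{for all }s,t,\tag{4}
$$
and assume that the two starting points are within $\delta^2N$ of each other.

*Rounds.* A round starts at $x$, or at the landing point of a step of length at least $\delta N$ in the initial $v$-run of the ordinary orbit. By Lemma 6(a), the expected number of such points before $\theta'N$ is at most $C_p\delta^{-p}$, for every small $p$. It therefore suffices to make each round fail with conditional probability at most $C\delta^c$.

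Move the origin to the start of the round, and keep writing $N$ for the horizon. Suppose that the $q$-orbit is within $\delta^2N$ of the origin. Including this part of the past gives a state of radius $r_0=\delta N$.

The walls are monotone. After a step, the corridor therefore contains the horizontal strip between the heights of its two endpoints. At $x$, it contains all negative heights. In both cases Lemma 5 applies to both grids.

We show that either the round ends in
$$
Z\le(v+v')/2\quad\text{on }[\delta^{1/8}N,N],\tag{5}
$$
or the two orbits come together again.

*Stages.* At stage $i$, let $t_i$ maximize $Z$ on $[C_*r_{i-1},N]$, and put $z_i=Z(t_i)$. Let $\mathcal G_i$ reveal $t_1,\dots,t_i$ and the path up to $t_i$. This gives a state, whose radius we call $r_i$.

If $z_i<v$, stop. Otherwise write $r=r_{i-1}$, choose a dyadic $\ell$ with $t_i\in[\ell,2\ell)$, and put $R=\ell/r$ and $\varepsilon=R^{-\kappa'}$, for a small $\kappa'>0$. Fix $v_1\in(v^*,v)$. The stage succeeds if $R$ exceeds a large constant and:

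1. $z_i\le1/\varepsilon$, and $|S|\le\sqrt r/\varepsilon$ up to time $C_*r$.
2. $t_i$ is $\varepsilon$-sharp.
3. The conclusion of Lemma 5 holds for both grids, with radius $C_*r$, horizon $\ell/800$ and $\rho=\sqrt{r\ell}$, at every multiple of $\varepsilon/4$ in $[v_1,1/\varepsilon]$.

Let $F_i$ be the event that $z_i\ge v$ and the stage does not succeed. It belongs to $\mathcal G_{i+1}$, since $z_{i+1}$ determines the largest distant competitor. Lemmas 1, 3 and 5 give
$$
\mathbb P\big(F_i,\ t_i\in[\ell,2\ell)\mid\mathcal G_{i-1}\big)\le CR^{-c}.
$$
With Lemma 1, this is the tail condition of Lemma 4.

For the other condition, put $z_0=\infty$ and
$$
D_i=\{z_i\le\min(H,z_{i-1}-\eta)\}.
$$
The $z_i$ decrease, so at most $1+H/\eta$ of these events occur. Choose $R_1$ large, then $H$ large and $\eta$ small. Failures with $R\ge R_1$ have probability at most $1/4$. By Lemmas 1 and 3(a), so do failures outside $D_i$ with $R<R_1$.

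By Lemma 4, except with probability $C\delta^c$, some stage stops or succeeds while $C_*r_{i-1}\le\sqrt\delta N$. Stopping implies (5).

*A successful stage.* From every point that either orbit visits up to $\rho$, the point $t_i$, or its grid neighbour, has value at least $z_i-\varepsilon/4$. By sharpness, $Z\le z_i-\varepsilon/2$ on $[C_*r,\ell/800]$.

Condition 3 thus forces both orbits to pass $\rho$ by a step that lands beyond $c\ell$. On that range, moving the origin to the start of the step is a perturbation of size $O(R^{-1/4}/\varepsilon)$, so Proposition 2 applies.

If $t_i\le N/100$, the ordinary orbit lands at $t_i$. By (4), the $q$-orbit lands within $o(N)$ of it. If $t_i>N/100$, both orbits leave the region in which dives are counted.

Before this jump, both orbits remain within $\rho\le\delta^{1/4}N$ of the origin. If either takes a step of level below $v$, including the jump itself, then (4) implies (5). Otherwise a new round starts, or both orbits have left.

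*The last round.* On (5), apply Lemma 5 with radius $\delta^{1/8}N$ and $\rho=\delta^{1/16}N$. By (4), steps from before $\rho$ to beyond $N/100$ have level below $v'$. Except with probability $C\delta^c$, both orbits therefore take a step of level below $v'$ within $\rho$ of the origin. ∎

**Lemma 9.** For every $\mu>0$,
$$
\lim_{v\downarrow v^*}\ \limsup_N\ d_N(v,\mu,10^{-5})=0.
$$

*Proof.* A dive forces the oscillation on $[N/2,N]$ to be at most $2v\sqrt N$. This proves the claim if $v^*=0$.

Suppose that $v^*>0$ and that the limit is positive. By Lemmas 8 and 7, there is a single $\pi>0$ such that $\liminf_m\pi_m(v)>\pi$ for every $v>v^*$.

The number $\eta$ in Lemma 6(b) can therefore be chosen independently of $v\in(v^*,2v^*)$. Take $v<v^*+\eta$. The event $x\le N/4$ has probability bounded below, so Lemma 6(b) gives
$$
\liminf_Nd_N(v-\eta,\mu,1/2)>0.
$$
By Lemma 7, the level $v-\eta<v^*$ is subcritical. This contradicts the definition of $v^*$. ∎

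### Proof of Theorem 1

Part (c) follows by summing Lemma 3(b) over dyadic ranges. Part (b) holds for every $v>v^*$, by Lemma 6(a). It remains to choose $v>v^*$ for which (a) holds.

Let $P$ be the set of starting points of inner steps of level below $v$. For $x\in P$, call a dyadic scale $\ell$ *occupied* if $P$ meets $[x+\ell,x+2\ell)$.

Fix $b>0$. For each $x$ and each large $\ell\le cN$, we construct an event that is necessary for $\ell$ to be occupied and has probability at most $b$. It depends only on the increments in $[x+\ell/4,x+10^6\ell]$.

*A long step.* Divide $[x+\ell/2,x+\ell)$ into many segments. By (F3), each has a fixed positive probability of containing:

- a subsegment with a slow point $y$ in its middle third;
- a later point whose value from every point of that subsegment exceeds $H_0$.

A greedy step across $y$ cannot then have both ends in the subsegment. Hence there is $\delta=\delta(b)$ such that, except with probability $b/3$, any orbit crossing $[x+\ell/2,x+\ell)$ takes a step of length at least $\delta\ell$ across one of its points.

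*Its landing point.* Suppose that $\ell$ is occupied, and let $t$ be the landing point of this step. Then $t<x+2\ell$. Choose $p\in x+(\delta\ell/2)\mathbb Z$ with $\delta\ell/2\le t-p\le\delta\ell$, and put $N'=4\cdot10^5\ell$.

Taking the tangent to the square-root curve of the step shows that $t$ maximizes $\pm S_u-\mu_0u/\sqrt{N'}$ on $[p,p+N']$, for some $\mu_0>0$. Comparison with $u=p$ bounds $\mu_0$ in terms of the oscillation of the path.

By (F4), outside a further event of probability $b/3$, the relevant slopes of the concave majorant are separated from one another and from zero. We may then replace $\mu_0$ by a member of a finite set of positive numbers, depending only on $b$.

*A dive.* The orbit from $t$ reaches a point of $P$ within $2\ell$ of $p$. Lowering its horizon to $p+N'$ changes none of the steps before that point, and cannot raise the level there. This is a dive, for one of finitely many choices of $p$, sign and slope.

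By Lemma 9, we can choose $v>v^*$ so that these dives have total probability at most $b/3$ for all large $\ell$. This completes the construction.

*Counting.* Let $J=\lceil\log_2N\rceil$. For fixed $x$, the events at scales that are $30$ dyadic steps apart are independent. Given $\gamma'>0$, the probability that at least $\gamma'J$ of the events occur is therefore at most $2^Jb^{\gamma'J/30}$.

Choose $b$ small and take a union bound over $x$. With probability at least $1-N^{-A}$, every $x\in P$ has at most $k=\gamma'J+O(1)$ occupied scales.

Let $Q(J,k)$ be the largest size of a set of integers with diameter below $2^J$ in which every point has at most $k$ occupied scales. The points at distance at least $2^{J-1}$ from the rightmost point all have the top scale occupied. Hence
$$
Q(J,k)\le Q(J-1,k-1)+Q(J-1,k),
$$
and so
$$
|P|\le\sum_{i\le k}\binom Ji.
$$
For sufficiently small $\gamma'$ and large $N$, this is at most $N^\gamma$. ∎
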